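# THE PRICE OF MEMORY IN ONE-POINT ZEROTH-ORDER METHODS FOR NON-SMOOTH STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-free methods are often chosen because they store only a few vectors. We prove that under one-point feedback this saving is paid for in samples. An algorithm that keeps $S\in[d,d^2]$ bits between oracle calls needs $\tilde\Omega(d^{7/2}S^{-1/2}\varepsilon^{-2})$ noisy values to minimise a Lipschitz convex function of $d$ variables to a small accuracy $\varepsilon$. Over a long horizon $T$, its regret is $\tilde\Omega(d^{8/3}S^{-2/3}\sqrt T)$. For linear memory these bounds become $d^3/\varepsilon^2$ and $d^2\sqrt T$. Both exceed, by a power of $d$, what is achieved without a memory limit. In particular, the recently refuted cubic lower bound conjecture is true for linear-memory methods. We extend the trade-off to heavy-tailed noise, where it improves the known lower bound even for unlimited memory, and to strongly convex and saddle point problems.

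## 1 INTRODUCTION

We study the non-smooth stochastic convex problem

$$\min_{x\in Q}\left\{f(x)\triangleq\mathbb E_\xi[f(x,\xi)]\right\},\tag{1}$$

where $Q$ is the unit Euclidean ball in $\mathbb R^d$, and its convex-concave counterpart

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\left\{f(x,y)\triangleq\mathbb E_\xi[f(x,y,\xi)]\right\}.\tag{2}$$

The feedback is one-point: each oracle call returns a single value, computed with a fresh $\xi$. The values have a bounded moment of order $\alpha\in(1,2]$.

### 1.1 MOTIVATION

Bashirov, Gasnikov and Lobanov [1] motivate such problems by memory-efficient fine-tuning of language models (see also [13]). Their clipped methods, like the classical method of [10], hold a constant number of vectors. Their one-point oracle complexity is $\tilde{\mathcal O}((d/\varepsilon^2)^{\alpha/(\alpha-1)})$, which is $d^2/\varepsilon^4$ for finite variance.

At high accuracy there are much faster methods that learn a $d\times d$ matrix. The online Newton method [11] has regret $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ on a ball under sub-Gaussian noise, and hence oracle complexity $\tilde{\mathcal O}(d^3/\varepsilon^2)$. This cubic rate was conjectured to be optimal in [5]. The conjecture was refuted in December 2026, and Obozov, Dvinskikh and Gasnikov [16], who give the history, reached $\tilde{\mathcal O}(d^{2+1/\sqrt2}/\varepsilon^2)$. The best lower bounds are $d^{5/2}/\varepsilon^2$ for oracle calls and $d^{4/3}\sqrt T$ for regret, due to Rajaraman and Han [17].

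Can a memory-efficient method be statistically optimal? With two-point feedback and finite variance it can: the optimal rate $d/\varepsilon^2$ is attained with a few vectors [8, 19]. We show that with one-point feedback it cannot.

**Memory lower bounds.** Memory–sample trade-offs are known for passive learning problems [18, 20]. For optimisation with exact oracles, the question raised in [21] led to the lower bounds of [14, 3, 6, 15], and to those of [2, 22] for feasibility problems. These results count exact queries. They cannot simply be multiplied by $\varepsilon^{-2}$, because a stochastic method chooses how much precision to buy at each point. To our knowledge, no earlier result shows that memory affects the coefficient of $\varepsilon^{-2}$ or $\sqrt T$ in problem (1).

### 1.2 CONTRIBUTION

We prove trade-offs between memory and oracle complexity, and between memory and regret, for every $\alpha\in(1,2]$. They hold for randomised algorithms with unlimited computation and free access to random seeds. Table 1 lists three cases.

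| Criterion | Noise | Earlier lower bound | New, $S$ bits | New, $S=\tilde{\mathcal O}(d)$ | Attained with unlimited memory |
|---|---|---|---|---|---|
| OC | $\alpha=2$ | $d^{5/2}$ [17] | $d^{7/2}S^{-1/2}$ | $d^3$ | $d^{2.708}$ [16] |
| Regret | Gaussian | $d^{4/3}$ [17] | $d^{8/3}S^{-2/3}$ | $d^2$ | $d^{3/2}$ [11] |
| OC | $\alpha=3/2$ | $d^{9/4}$ [16] | $d^{12/5}(d^2/S)^{4/15}$ | $d^{8/3}$ | $d^{31/8}$ [16] |

Table 1: Coefficients of $\varepsilon^{-\alpha/(\alpha-1)}$ in the oracle complexity (OC) and of $\sqrt T$ in the regret, for small $\varepsilon$ and large $T$. Logarithms are omitted. The bounds at $S=d^2$ also hold for unlimited memory.

The proof builds on several earlier ideas.

- Our hard function iterates the hidden tube of [17].
- Counting independent vectors near a hidden kernel comes from [14], and nesting such kernels comes from [2]. The union bound over memory states goes back to [4].
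- Describing an adaptive run by the mistakes of a forecaster is a device from private and adaptive data analysis [12, 9]. Our forecaster uses LogDet updates as in [7].

The main new step is Lemma B.2. It bounds how fast noisy values reveal one kernel in terms of how many directions of the previous kernel the algorithm has found.

### 1.3 PAPER ORGANISATION

Section 2 describes the model and the hard functions. Section 3 states the results. Appendix A contains the probabilistic tools, and Appendix B proves the theorems.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $f^*=\min_Qf$, and

$$p=\frac{\alpha}{\alpha-1}\ge2.$$

Unless stated otherwise, the positive constants $c,C,C_0,C_1,d_0$ depend only on $\alpha$. The values of $c$ and $C$ may change between occurrences. A tilde hides such constants and powers of $\ln(dG/\varepsilon)$ or $\ln(dT)$.

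### 2.1 ASSUMPTIONS ON OBJECTIVE FUNCTION AND ALGORITHM

**Assumption 2.1 (Convexity and Lipschitz continuity).** The function $f$ is convex and $G$-Lipschitz on $Q$.

**Assumption 2.2 (Bounded $\alpha$-moment).** For all $x\in Q$, we have $\mathbb E_\xi|f(x,\xi)|^\alpha\le G^\alpha$.

**Definition 2.3 ($S$-bit algorithm).** An $S$-bit algorithm has a random seed $\omega$, independent of the oracle, and states $\sigma_t\in\{0,1\}^S$, with $\sigma_1$ fixed. In round $t$ it sets

$$x_t=X_t(\omega,\sigma_t)\in Q,\qquad Y_t=f(x_t,\xi_t),\qquad\sigma_{t+1}=U_t(\omega,\sigma_t,Y_t),$$

where $X_t,U_t$ are arbitrary measurable maps. Its output after $N$ calls is $x_{N+1}$.

The seed, the clock and the work space within a round are not charged. Finite-precision versions of the methods in [1, 10] have $S=\tilde{\mathcal O}(d)$, since a batch can be accumulated as a running sum.

### 2.2 HARD INSTANCES

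By scaling, it is enough to treat $G=2$. Fix a number of levels $L$ and put $m=\lfloor d/(2L)\rfloor$. Let $A_1,\dots,A_L\in\mathbb R^{m\times d}$ and $\theta\in\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. For weights $1/12\ge\lambda_1\ge\dots\ge\lambda_{L+1}=\lambda>0$, define

$$f(x)=\max\Big\{\lambda_1\|A_1x\|,\ \dots,\ \lambda_L\|A_Lx\|,\ \lambda(4-\langle\theta,x\rangle),\ 6\lambda_1(2\|x\|-1)\Big\}.\tag{3}$$

The last piece is needed only for the strongly convex case.

Let $\Pi$ be the orthogonal projection onto the common kernel of the matrices. We call the instance *regular* if $\|A_j\|\le3$ for all $j$, $\|\theta\|\le2$ and $\|\Pi\theta\|\ge1/2$. We call $x\in Q$ *good* if $\langle\theta,x\rangle\ge1/8$.

**Lemma 2.4 (Properties of the hard function).** *The instance is regular with probability at least $1-(L+2)e^{-cd}$. A regular $f$ is convex and $1$-Lipschitz, and $2\lambda\le f\le1/2$ on $Q$. If $x\in Q$ is not good, then*

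$$f(x)-f^*>\max\{\lambda/8,\ f(x)/31\}.$$

For the oracle, take $\xi=(Z,U)$ with independent $Z\sim\mathcal N(0,1)$ and $U$ uniform on $[0,1]$. Put

$$f(x,\xi)=\begin{cases}f(x)+Z,&\alpha=2,\\ f(x)^{1-p}\,e^{Z-1/2}\,\mathbf 1\{U\le f(x)^p\},&\alpha<2.\end{cases}\tag{4}$$

Let $\nu_s$ be the law of the answer when $f(x)=s\in(0,1)$.

**Lemma 2.5 (Properties of the noise).** *The law $\nu_s$ has mean $s$ and absolute $\alpha$-moment at most $2^\alpha$. These laws are mutually absolutely continuous, and*

$$H(s,\hat s)=\int\Big(\frac{d\nu_s}{d\nu_{\hat s}}\Big)^2d\nu_{\hat s}$$

*is finite. If $s\le1/2$ and $\delta=|\hat s/s-1|\le1/2$, then $H(s,\hat s)\le\exp(C_0s^p\delta^2)$.*

Both lemmas are proved in Appendix A.

**Remark 2.6.** For $\alpha=2$, every sample $f(\cdot,\xi)$ is convex and Lipschitz, as assumed in [1]. For $\alpha<2$, only the mean has these properties, as in the model of [16].

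## 3 MAIN RESULTS

For $d\le S\le d^2$ and $q\ge1$, define

$$\Phi_q=d^{\,2+\frac2{q+2}}\left(\frac{d^2}{S}\right)^{\frac4{q(q+2)}}.$$

We first explain the mechanism informally, for $\alpha=2$ and $S\approx d$. Put $\rho_j=\lambda_j/\lambda_{j-1}$. Level $j$ is visible only within distance about $\rho_j$ of $\ker A_{j-1}$. Finding a new vector near $\ker A_j$ takes about $d$ bits of information about $A_j$, and there are two ways to obtain them.

The algorithm can use perturbations of length $\rho_j$, which yield about $\lambda_j^2\rho_j^2/d$ bits per call. Alternatively, it can use long perturbations along about $d$ directions of $\ker A_{j-1}$. It cannot store these directions, so it has to find them again each time. The cost of one vector therefore obeys

$$N_j\gtrsim\min\Big\{\frac{d^2}{\lambda_j^2\rho_j^2},\ dN_{j-1}\Big\}.$$

Balancing the two terms gives $\lambda_j^2N_j\gtrsim d^2,\ d^{5/2},\ d^{11/4},\dots$, with limit $d^3$.

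The results below are abridged consequences of Theorem B.1, which gives an explicit bound for every $L$.

### 3.1 CONVEX CASE

**Theorem 3.1 (Memory versus oracle calls).** *For $\alpha\in(1,2]$ and $\gamma>0$, there are $C,d_0$, depending only on $\alpha$ and $\gamma$, with the following property. Let $d\ge d_0$, $d\le S\le d^2$ and $e^{-d^{1/10}}\le\varepsilon/G\le d^{-C}$. Suppose that an $S$-bit algorithm achieves $f(x_{N+1})-f^*\le\varepsilon$ with probability at least $1/2$ on every problem satisfying Assumptions 2.1 and 2.2. Then*

$$N=\tilde\Omega\left(d^{-\gamma}\,\Phi_p\,\Big(\frac G\varepsilon\Big)^{\frac\alpha{\alpha-1}}\right).$$

*The factor $d^{-\gamma}$ can be dropped when $\varepsilon/G\le d^{-C\ln\ln d}$.*

For linear memory, $\Phi_p=\tilde\Omega(d^{4-2/\alpha})$.

**Corollary 3.2 (Separation).** *Let $\alpha=2$ and $\varepsilon/G=d^{-C\ln\ln d}$. Algorithms with $\tilde{\mathcal O}(d)$ bits need $\tilde\Omega(d^3G^2/\varepsilon^2)$ calls. Matching the upper bound $\tilde{\mathcal O}(d^{2+1/\sqrt2}G^2/\varepsilon^2)$ of [16, Theorem 1] requires $\tilde\Omega(d^{3-\sqrt2})$ bits. Attaining $\tilde{\mathcal O}(d^{5/2}G^2/\varepsilon^2)$ requires $\tilde\Omega(d^2)$ bits.*

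A separation already appears at $\varepsilon=cG/d$. There, Theorem B.1 with $L=2$ gives the coefficient $d^{11/4}$ for linear memory.

**Corollary 3.3 (Heavy tails with unlimited memory).** *If $d\ge d_0$ and $e^{-d^{1/10}}\le\varepsilon/G\le cd^{-1/p}$, then every algorithm with the guarantee of Theorem 3.1 needs $\tilde\Omega(d^{2+2/(p+2)}(G/\varepsilon)^p)$ calls, whatever its memory.*

The previous exponent of $d$ was $\max\{2,3-p/4\}$ [16, Theorem 4]. Ours is larger for every $\alpha<2$, and it rules out a quadratic dependence on $d$ for every $\alpha$.

### 3.2 STRONGLY-CONVEX CASE

Strong convexity does not remove the price of memory.

**Theorem 3.4.** *Let $\alpha=2$, $G=2$ and $8\varepsilon\le\mu\le1/2$. Theorem 3.1 remains true, with a larger $C$, for algorithms that are required to succeed only on $\mu$-strongly convex functions with additive standard Gaussian noise.*

### 3.3 SADDLE POINT PROBLEMS

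For problem (2), accuracy is measured by the gap $\max_yf(\hat x,y)-\min_xf(x,\hat y)$. If $f(x,y)=f(x)$ and $\mathcal X=Q$, this gap equals $f(\hat x)-f^*$. Theorem 3.1 and Corollary 3.3 therefore hold for convex-concave problems on unit balls, with $d$ the larger of the two dimensions.

### 3.4 CUMULATIVE REGRET

In bandit applications every query incurs its loss. Let $\mathrm{Reg}_T=\sum_{t\le T}(f(x_t)-f^*)$.

**Theorem 3.5 (Memory versus regret).** *For $\alpha\in(1,2]$ and $\gamma>0$, there are $C,d_0$, depending only on $\alpha$ and $\gamma$, with the following property. Let $d\ge d_0$, $d\le S\le d^2$ and $d^C\le T\le e^{d^{1/10}}$. For every $S$-bit algorithm, some problem satisfying Assumptions 2.1 and 2.2 has*

$$\mathbb E\,\mathrm{Reg}_T=\tilde\Omega\left(d^{-\gamma}\,\Phi_{p-1}^{1/p}\,G\,T^{1/\alpha}\right).$$

*The factor $d^{-\gamma}$ can be dropped when $T\ge d^{C\ln\ln d}$.*

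For $\alpha=2$ the noise is Gaussian, and $\Phi_1^{1/2}=d^{8/3}S^{-2/3}$. Matching the regret of the online Newton method thus requires $\tilde\Omega(d^{7/4})$ bits.

## 4 CONCLUSION

At high accuracy, one-point feedback forces a choice between small memory and optimal sample complexity. No refinement of clipping, batching, acceleration or seed reuse avoids it.

We do not prove matching upper bounds, so the trade-off for $S\ll d^2$ may be steeper than stated. For $\alpha$ far from $2$, the upper bounds in [16] are too large to turn our lower bound into a separation. Both questions remain open.

## A TECHNICAL LEMMAS

*Proof of Lemma 2.4.* The common kernel has dimension at least $d/2$ and is independent of $\theta$. The probability bound follows from the standard tail bounds for $\chi^2$ variables and for the norm of a Gaussian matrix.

Convexity, the Lipschitz bound and $2\lambda\le f\le6\lambda_1\le1/2$ follow directly from (3). At $x^\circ=\Pi\theta/(2\|\Pi\theta\|)$ we have $f(x^\circ)\le30\lambda/8$. At a point that is not good, $f(x)>31\lambda/8$. These two inequalities give the last claim. □

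*Proof of Lemma 2.5.* For $\alpha=2$, the second moment is $1+s^2$ and $H(s,\hat s)=e^{(s-\hat s)^2}$.

For $\alpha<2$, the mean is $s^ps^{1-p}=s$. Since $\alpha(p-1)=p$, the $\alpha$-moment is $e^{\alpha(\alpha-1)/2}\le2^\alpha$. Conditionally on a non-zero answer, its logarithm is Gaussian with unit variance. Hence

$$H(s,\hat s)=1+\frac{(s^p-\hat s^p)^2}{\hat s^p(1-\hat s^p)}+\frac{s^{2p}}{\hat s^p}\left(e^{(p-1)^2\ln^2(s/\hat s)}-1\right).$$

If $s\le1/2$ and $\delta\le1/2$, then $\hat s\le3/4$, and each of the last two terms is at most $Cs^p\delta^2$. □

In the next two lemmas, $A\in\mathbb R^{m\times d}$ and $\theta\in\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. We put $\kappa=5\sqrt{d/m}$.

**Lemma A.1 (Guessing kernel directions).** *For fixed $z_1,\dots,z_k\in\mathbb R^d$, the probability that*

$$\kappa\|Az_i\|<\operatorname{dist}\big(z_i,\operatorname{span}(z_1,\dots,z_{i-1})\big)\quad\text{for all }i\le k\tag{5}$$

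*is at most $e^{-km}$.*

*Proof.* Let $r_i$ be the distance in (5). We may assume $r_i>0$. Given $Az_1,\dots,Az_{i-1}$, the vector $Az_i$ is Gaussian with covariance $r_i^2I_m/d$. By Anderson's inequality, its probability of lying in a centred ball is largest when its mean is zero. The $i$-th inequality therefore has conditional probability at most

$$\mathbb P(\chi_m^2\le m/25)\le(e/25)^{m/2}\le e^{-m}.\qquad\square$$

We now define two forecasters with tolerance $\eta\in(0,1/2]$. Each changes its state only when it is told the sign of a large error.

The *matrix forecaster* holds $\Sigma\succ0$, initially $\Sigma_0=(m/d)I$. Its forecast for $\|Az\|^2$ is $z^\top\Sigma z$. While the error $\|Az\|^2-z^\top\Sigma z$ exceeds $\eta\,z^\top\Sigma z$ in absolute value, it receives the sign $\varsigma$ of the error and makes the *correction*

$$\Sigma^{-1}\leftarrow\Sigma^{-1}-\frac{\varsigma\eta}{2}\,\frac{zz^\top}{z^\top\Sigma z}.$$

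This preserves positive definiteness. Once no correction is due, the error is at most $2\eta\|Az\|^2$ in absolute value.

The *vector forecaster* holds $w$, initially $0$. Its forecast for $\langle\theta,u\rangle$ is $\langle w,u\rangle$. While $|\langle\theta-w,u\rangle|>\eta\|u\|$, it receives the sign $\varsigma$ of $\langle\theta-w,u\rangle$ and makes the correction $w\leftarrow w+\varsigma\eta u/\|u\|$.

Let $\phi_\Sigma$ be the density of a matrix with $m$ independent $\mathcal N(0,\Sigma/m)$ rows. Let $\psi_w$ be the density of $\mathcal N(w,I/d)$. The densities of $A$ and $\theta$ are $\phi_{\Sigma_0}$ and $\psi_0$.

**Lemma A.2 (Corrections increase the likelihood).** *Each matrix correction increases $\ln\phi_\Sigma(A)$ by at least $m\eta^2/8$. Each vector correction increases $\ln\psi_w(\theta)$ by at least $d\eta^2/2$.*

*Proof.* Put $h=\|Az\|^2/(z^\top\Sigma z)$, so that $\varsigma(h-1)>\eta$. A correction multiplies $\det\Sigma^{-1}$ by $1-\varsigma\eta/2$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, the increase is

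$$\frac m2\Big[\ln\Big(1-\frac{\varsigma\eta}2\Big)+\frac{\varsigma\eta h}2\Big]\ge\frac m2\Big[\frac{\varsigma\eta(h-1)}2-\frac{\eta^2}4\Big]\ge\frac{m\eta^2}8.$$

For the vector forecaster, the increase is $\frac d2\big(2\eta|\langle\theta-w,u\rangle|/\|u\|-\eta^2\big)\ge d\eta^2/2$. □

A *strategy* is a deterministic rule that chooses $x_t$ from $Y_1,\dots,Y_{t-1}$, with no memory limit. The last lemma shows that a run with a short description is unlikely to locate the hidden parameter.

**Lemma A.3 (Runs with short hints).** *Let a parameter $\Theta\sim\pi$ determine $f:Q\to(0,1/2]$, and run a strategy with answers $Y_t\sim\nu_{f(x_t)}$. Let $J>0$, and let $\mathcal H$ be a set of at most $e^{J/8}$ hints. Suppose that each hint specifies:*

1. *an integer $n\ge0$;*
2. *forecasts $\hat f_t\in(0,1)$ for $t\le n$, where $\hat f_t$ is a function of $Y_1,\dots,Y_{t-1}$;*
3. *a set $\mathcal W$ of parameters, depending measurably on $Y_1,\dots,Y_n$, that always satisfies $\pi(\mathcal W)\le e^{-J}$.*

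*Put $\delta_t=|\hat f_t/f(x_t)-1|$. Say that the hint fits if $\Theta\in\mathcal W$ and*

$$\delta_t\le\frac12\ \text{ for all }t\le n,\qquad C_0\sum_{t\le n}f(x_t)^p\delta_t^2\le\frac J4.\tag{6}$$

*Then the probability that some hint fits is at most $e^{-J/4}$.*

*Proof.* Fix a hint. Let $\mathbb Q$ be the law under which $\Theta\sim\pi$ and the answers are drawn from $\nu_{\hat f_t}$. Under $\mathbb Q$ the answers are independent of $\Theta$, so $\mathbb Q(\Theta\in\mathcal W)\le e^{-J}$.

The true law of $(\Theta,Y_1,\dots,Y_n)$ has density

$$R=\prod_{t\le n}\frac{d\nu_{f(x_t)}}{d\nu_{\hat f_t}}(Y_t)$$

with respect to $\mathbb Q$. Successive conditioning shows that $R^2/\prod_tH(f(x_t),\hat f_t)$ has $\mathbb Q$-mean one. By Lemma 2.5, $\mathbb E_{\mathbb Q}[R^2\mathbf 1_{(6)}]\le e^{J/4}$.

By the Cauchy–Schwarz inequality, the hint fits with probability at most $e^{J/8}e^{-J/2}$. Summing over $\mathcal H$ proves the lemma. □

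## B LOWER BOUND ANALYSIS

We treat both criteria together. Fix $q\in\{p,p-1\}$, and let the *cost* of a query $x$ be $f(x)^{p-q}$. For $q=p$, cost counts oracle calls. For $q=p-1$, it counts loss. The cost of an interval of rounds is the sum of the costs of its queries. Define

$$a_j=\frac1q\Big(1-\Big(\frac2{q+2}\Big)^{j-1}\Big),\qquad\Phi_{q,L}=d^{\,2+\frac2{q+2}}\Big(\frac{d^2}S\Big)^{\frac{4a_L}{q+2}}.$$

**Theorem B.1 (Full version of Theorems 3.1 and 3.5).** *Let $d\ge d_0$, $d\le S\le d^2$, and let $L\ge1$ be an integer. Suppose that*

$$0<\lambda\le d^{-L/q}/12,\qquad\ell:=\ln(d/\lambda)\le2d^{1/10}.$$

*There are weights for (3), with at most $L$ levels, last weight $\lambda$ and $\lambda_1\le\lambda d^{L/q}$, such that the following holds. For every $S$-bit algorithm, there is a regular instance on which, with probability at least $1-e^{-d/600}$, no initial interval of cost at most*

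$$\mathcal B=c\,\ell^{-14}\,\Phi_{q,L}\,\lambda^{-q}$$

*contains a good query. The statement for $S=d^2$ also holds for algorithms with unlimited memory.*

### B.1 PARAMETERS AND BLOCKS

Let $C_1$ be a large constant. In the estimates below, $C$ does not depend on $C_1$, and $d_0$ is chosen after $C_1$. Put

$$\Lambda=C_1\ell^2,\qquad\eta=\sqrt{8\Lambda/d},\qquad\tau=\lambda^2/d^4.$$

Since $\ell\ge(L/q)\ln d$, for $d\ge d_0$ we have

$$L\le\ell,\qquad m\ge\frac d{4\ell},\qquad\kappa^2\le100\ell,\qquad\kappa^2\eta\le10^{-3}.\tag{7}$$

Fix an integer $1\le k\le d/\Lambda$, to be chosen in Section B.4, and put $D=\lfloor d/(k\Lambda)\rfloor$. Define

$$\rho_1=1,\qquad\rho_j^{q+2}=\frac{\rho_{j-1}^2}D\quad(2\le j\le L),\qquad\rho_{L+1}^{q+2}=\frac{\rho_L^2}{kD}.$$

Then $\rho_j=D^{-a_j}$ for $j\le L$, and $d^{-1/q}\le\rho_j\le1$ for all $j\le L+1$. Set $\lambda_{L+1}=\lambda$ and $\lambda_{j-1}=\lambda_j/\rho_j$. This gives $\lambda_1\le\lambda d^{L/q}\le1/12$.

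The budgets are

$$b_j=\frac{kd^2}{\Lambda^3\lambda_j^q\rho_j^2}\quad(j\le L),\qquad b_{L+1}=\frac{d^2}{\Lambda^3\lambda^q\rho_{L+1}^2}.$$

They satisfy

$$b_j=Db_{j-1}\qquad(2\le j\le L+1).\tag{8}$$

On a regular instance, each query costs at least $\lambda$. An interval of cost at most $b_{L+1}$ therefore has length at most $n_*=\lceil d^4\lambda^{-p-1}\rceil$, and $\ln n_*\le C\ell$. On irregular instances we redefine $f\equiv1/2$, so that Lemma A.3 applies with the unconditioned Gaussian prior.

**Blocks.** Fix a level $j\le L$ and a starting round. Set $V=\{0\}$ and scan the queries in order. Call $x_t$ a *discovery* if

$$\operatorname{dist}(x_t,V)>\kappa\|A_jx_t\|,$$

and in that case replace $V$ by $V+\mathbb Rx_t$. The *$j$-block* runs from the starting round to the $k$-th discovery, inclusive. It is infinite if there is no such discovery. The next $j$-block starts in the following round, again with $V=\{0\}$.

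Let $V_t$ be the subspace just after $x_t$ has been processed, before any reset. On a regular instance, orthogonal projection onto $V_t$ gives

$$x_t=v+u,\qquad v\in V_t,\qquad\|v\|\le1,\qquad\lambda_{j+1}\|u\|\le\kappa\rho_{j+1}f(x_t).\tag{9}$$

The last inequality holds because $\|u\|\le\kappa\|A_jx_t\|\le\kappa f(x_t)/\lambda_j$. Within each block, Gram–Schmidt applied to the discoveries gives a growing orthonormal basis $e_1,e_2,\dots$ of $V_t$. All these objects depend only on $A_j$ and the queries.

### B.2 THE COST OF ONE BLOCK

For $j\le L$, let $E_j$ be the event that:

- the instance is regular;
- the first $j$-block is finite and has cost at most $b_j$;
- if $j\ge2$, this block is covered by the first $D$ blocks of level $j-1$.

**Lemma B.2.** *For every strategy, $\mathbb P(E_j)\le e^{-km/4}$.*

*Proof.* Condition on all parameters except $A=A_j$. On a regular instance,

$$f(x)=\max\{g(x),\ \lambda_j\|Ax\|\},$$

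where $g$, the maximum of the other pieces, is now a known function. We apply Lemma A.3 with $\Theta=A$ and $J=km$. We first describe the forecasts along a run in $E_j$, and then encode what they need to know about $A$.

*Step 1: forecasts.* If $g(x_t)\ge3\lambda_j$, put $\hat f_t=g(x_t)$. This forecast is exact.

Otherwise $f(x_t)\le3\lambda_j$. We form an estimate $\hat y$ of $\|Ax_t\|^2$ and put

$$\hat f_t=\sqrt{\max\{g(x_t)^2,\ \lambda_j^2\hat y\}}.$$

For $j=1$, we obtain $\hat y$ by applying the matrix forecaster to $x_t$. Then $\delta_t\le2\eta$.

For $j\ge2$, use the decomposition $x_t=v+u$ from level $j-1$. The hint supplies the numbers $\langle Ae_i,Ae_{i'}\rangle$, rounded to multiples of $\tau$, for each block of that level. From them we obtain $\hat a\ge0$ with

$$\big|\hat a-\|Av\|^2\big|\le k\tau.$$

If $u=0$, take $\hat y=\hat a$. Otherwise put $r=\max\{1,\sqrt{\hat a}/\|u\|\}$ and $z_\pm=v\pm ru$. Expanding the squares gives

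$$\|Ax_t\|^2=(1-r^{-2})\|Av\|^2+\frac{r^{-2}+r^{-1}}2\|Az_+\|^2+\frac{r^{-2}-r^{-1}}2\|Az_-\|^2.\tag{10}$$

Apply the matrix forecaster to $z_+$ and then to $z_-$. Define $\hat y$ by substituting $\hat a$ and the two resulting forecasts into (10). The forecaster keeps its state from one round to the next.

*Step 2: accuracy.* The absolute values of the last two coefficients in (10) sum to $1/r$. Moreover,

$$\|Az_\pm\|\le\|Av\|+3r\|u\|\le\sqrt{k\tau}+4r\|u\|.$$

Therefore

$$\big|\hat y-\|Ax_t\|^2\big|\le k\tau+\frac{2\eta}r\big(2k\tau+32r^2\|u\|^2\big)\le3k\tau+64\eta r\|u\|^2.$$

By (9), $\lambda_j\|u\|\le\kappa\rho_jf(x_t)$. It follows that

$$\lambda_jr\|u\|\le\lambda_j\big(\|Ax_t\|+3\|u\|+\sqrt{k\tau}\big)\le5\kappa f(x_t).$$

Also $3k\tau\le\eta\rho_jf(x_t)^2$, because $\eta\rho_j\ge d^{-3/2}$ and $f(x_t)\ge2\lambda$. Combining these bounds,

$$\delta_t\le\frac{|\hat f_t^2-f(x_t)^2|}{f(x_t)^2}\le321\kappa^2\eta\rho_j\le\frac12.$$

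The same bound covers the cases $u=0$ and $j=1$.

A non-zero error occurs only when $f(x_t)\le3\lambda_j$. Over any initial interval of cost at most $b_j$, we thus have

$$C_0\sum_tf(x_t)^p\delta_t^2\le C_0(3\lambda_j)^q(321\kappa^2\eta\rho_j)^2\,b_j\le\frac{C\ell^2kd}{\Lambda^2}\le\frac{km}4.$$

The last step uses (7) and a large $C_1$. This proves (6).

*Step 3: the set $\mathcal W$.* Put $K=\lceil kd/\Lambda\rceil$. Follow the run until the first $j$-block has been fully processed or the $K$-th correction has been made, whichever comes first.

In the first case, let $n$ be the last round of the block. The hint lists the rounds of its $k$ discoveries. Let $\mathcal W$ be the set of matrices satisfying (5) for the queries in those rounds. Then $A\in\mathcal W$, and $\pi(\mathcal W)\le e^{-km}$ by Lemma A.1.

In the second case, suppose that the $K$-th correction occurs in round $n+1$ and produces $\Sigma$. Put

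$$\mathcal W=\{A':\ \phi_\Sigma(A')\ge e^{km}\phi_{\Sigma_0}(A')\}.$$

Since $Km\eta^2/8\ge km$, Lemma A.2 gives $A\in\mathcal W$. Since $\phi_\Sigma$ integrates to one, $\pi(\mathcal W)\le e^{-km}$. The query $x_{n+1}$ is determined by $Y_1,\dots,Y_n$, so $\mathcal W$ uses no later answer.

*Step 4: counting hints.* A hint records:

- $n$ and the case in Step 3;
- at most $k$ discovery rounds;
- the round, the choice of vector and the sign of each of at most $K$ corrections;
- at most $Dk^2$ rounded inner products, each of absolute value at most $10$.

With these data, the forecasts and $\mathcal W$ can be computed from the answers without access to $A$. For an arbitrary hint and arbitrary answers, we use the same rules. An undefined forecast, or one outside $(0,1)$, is replaced by $1/2$, and an undefined $\mathcal W$ by the empty set. The bound $\pi(\mathcal W)\le e^{-km}$ then always holds.

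There are at most $Ckd/\Lambda$ records, each of at most $C\ell$ bits. Hence

$$\ln|\mathcal H|\le\frac{C\ell kd}\Lambda\le\frac{km}8$$

for large $C_1$. On $E_j$ some hint fits, and Lemma A.3 completes the proof. □

### B.3 THE LAST LEVEL

Let $E_{L+1}$ be the event that the instance is regular and some initial interval ends with a good query, has cost at most $b_{L+1}$, and is covered by the first $D$ blocks of level $L$.

**Lemma B.3.** *For every strategy, $\mathbb P(E_{L+1})\le e^{-d/512}$.*

*Proof.* Condition on all the matrices. We apply Lemma A.3 with $\Theta=\theta$ and $J=d/128$. On a regular instance,

$$f(x)=\max\{g(x),\ \lambda(4-\langle\theta,x\rangle)\}$$

with a known function $g$.

If $g(x_t)\ge6\lambda$, the forecast $\hat f_t=g(x_t)$ is exact. Otherwise $f(x_t)\le6\lambda$, and we use the decomposition $x_t=v+u$ from level $L$. The hint supplies the numbers $\langle\theta,e_i\rangle$, rounded to multiples of $\tau$. They determine $\langle\theta,v\rangle$ within $k\tau$. The vector forecaster determines $\langle\theta,u\rangle$ within $\eta\|u\|$. Substitute the sum of these estimates into the formula for $f$. By (9),

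$$\delta_t\le\frac{\lambda(k\tau+\eta\|u\|)}{f(x_t)}\le2\kappa\eta\rho_{L+1}\le\frac12.$$

Over an initial interval of cost at most $b_{L+1}$, this gives

$$C_0\sum_tf(x_t)^p\delta_t^2\le C_0(6\lambda)^q(2\kappa\eta\rho_{L+1})^2\,b_{L+1}\le\frac{C\ell d}{\Lambda^2}\le\frac J4.$$

Stop when the first good query has been processed or when correction number $K=\lceil d/\Lambda\rceil$ has been made, whichever comes first. In the first case, let $x_n$ be the good query and take

$$\mathcal W=\{\theta':\ \langle\theta',x_n\rangle\ge1/8\}.$$

The Gaussian tail bound gives $\pi(\mathcal W)\le e^{-J}$. In the second case, let $n+1$ be the current round and take $\mathcal W=\{\psi_w\ge e^J\psi_0\}$. This set has prior probability at most $e^{-J}$. It contains $\theta$ by Lemma A.2, since $Kd\eta^2/2\ge4d$.

The hint records $n$, the case, at most $K$ corrections and at most $Dk\le d/\Lambda$ rounded numbers. Undefined operations are handled as in Lemma B.2. Thus $\ln|\mathcal H|\le C\ell d/\Lambda\le J/8$, and Lemma A.3 applies. □

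### B.4 PROOF OF THEOREM B.1

Fix the seed $\omega$, so that the algorithm is a strategy. Let $E$ be the event that the instance is regular and some initial interval of cost at most $b_{L+1}$ contains a good query.

*Case 1: $\lceil8S/m\rceil\le d/\Lambda$.* Take $k=\lceil8S/m\rceil$. Let $E_j^{(s)}$ be the event $E_j$ for the sequence $x_s,x_{s+1},\dots$.

For each fixed state $\sigma$, the algorithm started from $\sigma$ in round $s$ is a strategy. Given the instance and the past, the probability of $E_j^{(s)}$ equals the probability of $E_j$, on that instance, for the strategy with $\sigma=\sigma_s$. Bound it by the sum over all $2^S$ states, and then average over instances. Lemma B.2 gives

$$\mathbb P(E_j^{(s)})\le2^Se^{-km/4}\le e^{-S}\le e^{-d}.$$

This is the only use of the memory limit.

Suppose that the instance is regular and that no $E_j^{(s)}$ occurs for $j\le L$ and $s\le n_*$. We claim that every $j$-block contained in $[1,n_*]$, whatever its starting round, costs more than $b_j$.

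For $j=1$ this follows from the definition of $E_1$. For $j\ge2$, suppose that such a block starts at $s$ and costs at most $b_j$. Since $E_j^{(s)}$ does not occur, the block contains $D$ complete consecutive blocks of level $j-1$. By induction and (8), these cost more than $Db_{j-1}=b_j$, a contradiction.

By the same argument, an initial interval of cost at most $b_{L+1}$ is covered by the first $D$ blocks of level $L$. Lemma B.3 now yields

$$\mathbb P(E)\le Ln_*e^{-d}+e^{-d/512}\le2e^{-d/512}.$$

It remains to evaluate the budget. We have $k\le36\ell S/d$, so $D\ge d/(2k\Lambda)\ge d^2/(\Lambda^2S)$. Also $kD\ge d/(2\Lambda)$. Since $2/(q+2)\le2/3$ and $4a_L/(q+2)\le4/3$,

$$b_{L+1}=\frac{d^2}{\Lambda^3\lambda^q}\,(kD)^{\frac2{q+2}}\,D^{\frac{4a_L}{q+2}}\ge\Lambda^{-7}\,\Phi_{q,L}\,\lambda^{-q}.$$

*Case 2: $\lceil8S/m\rceil>d/\Lambda$.* This case includes $S=d^2$, and it implies $d^2/S\le\Lambda^2$. Use the construction with one level and $k=\lfloor d/\Lambda\rfloor$. Then $D=1$ and $b_2=b_1$.

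An initial interval of cost at most $b_2$ either lies inside the first $1$-block or contains it. Hence $E\subseteq E_1\cup E_2$. Lemmas B.2 and B.3 give $\mathbb P(E)\le2e^{-d/512}$, with no assumption on memory. The budget satisfies

$$b_2\ge\Lambda^{-4}d^{\,2+\frac2{q+2}}\lambda^{-q}\ge\Lambda^{-7}\,\Phi_{q,L}\,\lambda^{-q}.$$

In both cases, average over $\omega$ and condition on regularity, which has probability at least $1/2$. Some regular instance then has $\mathbb P(E)\le4e^{-d/512}\le e^{-d/600}$. Taking $c=C_1^{-7}$ proves the theorem. □

### B.5 MISSING PROOFS FOR SECTION 3

We have

$$\Phi_{q,L}\ge\Phi_q\,d^{-\frac43(2/3)^{L-1}}.$$

A constant $L=L(\gamma)$ makes the last factor at least $d^{-\gamma}$. The choice $L=\lceil3\ln\ln d\rceil+1$ makes it at least a positive constant. We use these values of $L$ below, and we scale to $G=2$.

*Proof of Theorem 3.1 and its corollaries.* Apply Theorem B.1 with $q=p$ and $\lambda=8\varepsilon$. Its conditions hold in the stated range of $\varepsilon$. By Lemmas 2.4 and 2.5, the resulting problem satisfies both assumptions, and every $\varepsilon$-solution is good. Success with probability $1/2$ therefore requires $N+1>\mathcal B$.

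Corollary 3.2 follows from $\Phi_2=d^{7/2}S^{-1/2}$. Corollary 3.3 is the case $L=1$, $S=d^2$. □

*Proof of Theorem 3.4.* Take $q=2$, $\lambda=16\varepsilon$ and $r=\sqrt{\lambda/(2\mu)}\le1$. By increasing $C$, we may assume $\lambda\le d^{-L}/576$. Formula (3) defines $f$ on all of $\mathbb R^d$. On a regular instance, $f(z)=6\lambda_1(2\|z\|-1)$ for $\|z\|\ge1$. Put

$$F(x)=f(x/r)+\frac\mu2\|x\|^2.$$

This function is $\mu$-strongly convex. Its Lipschitz constant on $Q$ is at most

$$12\lambda_1/r+\mu\le12d^{L/2}\sqrt\lambda+1/2\le1.$$

Since $F(0)=4\lambda$, the oracle $F(x)+Z$ satisfies Assumption 2.2.

An $S$-bit algorithm for $F$ gives an $S$-bit algorithm for $f$. A query with $\|x\|\le r$ is answered by querying $f$ at $x/r$ and adding $\mu\|x\|^2/2$. At any other point $F$ is known, so we make a dummy query and generate the answer from the seed.

With $x^\circ$ as in the proof of Lemma 2.4,

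$$\min_QF\le F(rx^\circ)\le\frac{30\lambda}8+\frac\lambda{16}.$$

An $\varepsilon$-solution $x$ thus has $f(x/r)\le31\lambda/8<6\lambda_1$. So $x/r$ lies in $Q$ and is good, and Theorem B.1 applies. □

*Proof of Theorem 3.5.* Take $q=p-1$ and $\lambda=(\Phi_{q,L}/T)^{1/p}$. Since $\Phi_{q,L}\le d^4$ and $p/q\le2$, the conditions of Theorem B.1 hold for $d^{2L+5}\le T\le e^{d^{1/10}}$. Moreover, $\mathcal B=c\ell^{-14}\lambda T\ge2$.

Let $[1,n]$ be the longest initial interval of $[1,T]$ with cost at most $\mathcal B$. Each query costs between $2\lambda$ and $1$, so this interval costs at least $\min\{2\lambda T,\mathcal B-1\}\ge\mathcal B/2$. With probability at least $1/2$, it contains no good query. On that event, Lemma 2.4 gives $\mathrm{Reg}_T\ge\mathcal B/62$. Regret is non-negative, so

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\mathcal B}{124}=\frac c{124}\,\ell^{-14}\,\Phi_{p-1,L}^{1/p}\,T^{1/\alpha}.\qquad\square$$
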